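\documentclass[runningheads,a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{fact}{Fact}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\Cand}{\mathcal{C}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{Which Preference Does a Choice Reveal the Most?\\ A Short Proof for the Secretary Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Which Preference Does a Choice Reveal the Most?}
\institute{}
\maketitle

\begin{abstract}
An employer who hires in public discloses something about how the applicants were ranked. Grining, Klonowski and Sulkowska measured this disclosure by differential privacy. Their main theorem gives the tight privacy parameters of the optimal secretary algorithm mixed with a blind choice, for $n\geqslant 7$ candidates.

We give a short, self-contained proof of this theorem. One telescoping sum shows that the distribution of the rank of the selected candidate is log-convex, and the privacy parameters follow at once. The argument works with a fixed $n$ and needs no asymptotic case analysis. It covers every $n\geqslant 5$, and the statement fails for $n=4$.
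\end{abstract}

\section{Introduction}

A tenant viewing flats or an employer interviewing applicants often has to accept or decline on the spot. The final choice is there for everyone to see, while the ranking behind it may be confidential. It is natural to ask how much the former tells about the latter.

The standard model of such decisions is the \textit{secretary problem}, in which one tries to stop at the best of $n$ candidates arriving in random order. Lindley \cite{Lindley} showed that it is optimal to let about $n/e$ candidates pass and then take the first one who beats all predecessors (consult Ferguson \cite{Ferguson} for the history). Rogerson \cite{Rogerson} computed the probability that this rule ends with the $k$th best candidate.

The standard measure of disclosure is \textit{differential privacy}, due to Dwork et al.\ \cite{DMNS} (see also \cite{DworkRoth}). Grining, Klonowski and Sulkowska \cite{GKS} adapted it to stopping algorithms, with the selector's ranking as the secret. They studied the \textit{$p$-mix}, which follows the optimal rule with probability $p$ and otherwise takes the first candidate. Their main result \cite[Theorem~4]{GKS} determines its privacy parameters. It says that among all exchanges of two candidates at most $l$ ranks apart, the most visible one is that of ranks $1$ and $l+1$.

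The proof in \cite{GKS}, the only one we know of, starts from Rogerson's formulas and compares limits of ratios of selection probabilities. It treats ranks $k=o(n)$ and ranks linear in $n$ separately. For the mixture it then distinguishes probabilities of order smaller than, equal to and larger than $1/n$. Finally it returns from the limits to finite $n$, leaving it to the reader to verify that $n\geqslant 7$ suffices.

\subsection{Results}

We replace this analysis by one inequality for fixed $n$. Recall that a positive sequence $(x_k)$ is \textit{log-convex} if $x_{k-1}x_{k+1}\geqslant x_k^2$ for all interior $k$, that is, if the ratios $x_{k+1}/x_k$ are non-decreasing.

\medskip
\noindent\textbf{Main results}
\begin{itemize}
\item For $n\geqslant 5$ the rank of the candidate selected by the optimal algorithm has a log-convex distribution (see Lemma~\ref{lem:lc} in Section~\ref{sect:hiding}).
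\item The main theorem of \cite{GKS} follows, with its tightness and its asymptotic form (see Theorem~\ref{thm:main} in Section~\ref{sect:hiding}). The exact bound holds for all $n\geqslant5$ and all $l\leqslant n-1$.
\end{itemize}

The closest earlier argument is \cite[Lemma~5]{GKS}, where the \emph{limiting} selection probabilities are shown to be log-convex, also by telescoping a tail sum. What is new here is an exact telescoping identity which does the job before any limit is taken. The known properties of the optimal algorithm that we need (Facts~\ref{fact:diff} and~\ref{fact:limit}) are proved from scratch in the Appendix. We take from the literature only the classical description of the optimal rule and its threshold.

\section{Formal model}

\subsection{Stopping time}

We keep the model of \cite{GKS}. Let $\Cand=\{C_1,\ldots,C_n\}$ be the candidates and let $\Sn$ be the set of permutations of $[n]=\{1,\ldots,n\}$. A \textit{qualification ordering} $\sigma\in\Sn$ gives rank $k$ to $C_{\sigma_k}$, rank $1$ being the best. The candidates arrive according to a uniformly random \textit{time ordering} $\tau\in\Sn$. A (possibly randomized) stopping algorithm $M$ sees only the relative ranks of those who have arrived, and must select one candidate at the moment of arrival. This candidate is denoted by $CM(\sigma,\tau)$.

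\subsection{Secretary problem}

Call a candidate a \textit{record} if it is better than all earlier ones. For $n\geqslant 3$ let $t_n$ be the least positive integer $t$ with $\sum_{i=t}^{n-1}1/i\leqslant1$, and put $m=t_n-1$. It is classical that $m/n\to1/e$ and that the following rule maximizes the probability of selecting the best candidate \cite{Lindley}.

\begin{definition}
The algorithm $M^*$ rejects the first $m$ candidates and selects the first record after them. If there is none, it selects the last candidate.
\end{definition}

\begin{fact}\label{fact:m}
If $n\geqslant5$, then $m\geqslant2$ and $n\leqslant3m+1$.
\end{fact}
\begin{proof}
The first bound holds because $\frac12+\frac13+\frac14>1$. The $2m+1$ integers $m+1,\ldots,3m+1$ have mean $2m+1$, so by strict convexity their reciprocals sum to more than $1$. As $\sum_{i=m+1}^{n-1}1/i\leqslant1$, we get $n-1<3m+1$. \qed
\end{proof}

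Let $r_k=\Prob[CM^*(\sigma,\tau)=C_{\sigma_k}]$. This number depends on $n$ but not on $\sigma$.

\begin{fact}\label{fact:diff}
We have $r_n=\frac{m}{n(n-1)}$. The normalized differences $\Delta_k=(r_k-r_{k+1})/r_n$ are
\[
\Delta_1=n-m-1,\qquad
\Delta_k=\frac{n-1}{k}\cdot\frac{\binom{n-m}{k}}{\binom{n-1}{k}}\quad\text{for }2\leqslant k\leqslant n-1.
\]
In particular, $r_1\geqslant r_2\geqslant\ldots\geqslant r_n>0$.
\end{fact}

\begin{fact}\label{fact:limit}
Let $a_k=\sum_{s=k}^{\infty}\frac1s\left(1-\frac1e\right)^s$, so that $a_1=1$. For fixed $k$ we have $r_k\to a_k/e$ as $n\to\infty$.
\end{fact}

Both facts go back to Rogerson \cite{Rogerson}; see the Appendix for direct proofs.

\subsection{Differential privacy}

For $l\in[n-1]$ let $d_l(\sigma,\rho)$ be the least number of steps needed to turn $\sigma$ into $\rho$, where a step exchanges two entries at most $l$ positions apart.

\begin{definition}[\cite{GKS}]\label{df:dp}
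Let $\ep\geqslant0$ and $\delta\in[0,1]$. A stopping algorithm $M$ is $(\ep,\delta)$-differentially private, or $(\ep,\delta)$-DP, with respect to $d_l$ if
\[
\Prob[CM(\sigma,\tau)\in S]\leqslant e^{\ep}\,\Prob[CM(\rho,\tau)\in S]+\delta
\]
whenever $S\subseteq\Cand$ and $d_l(\sigma,\rho)\leqslant1$.
\end{definition}

\section{General results}

We first show that log-convexity settles the privacy question. The proof begins with the standard step of examining one outcome at a time (compare \cite{BBG} and \cite[Theorem~2]{GKS}).

\begin{theorem}\label{thm:general}
Let $l\in[n-1]$, $\ep\geqslant0$ and $\delta\in[0,1]$. Suppose that, for every $\sigma$, the algorithm $M$ selects $C_{\sigma_k}$ with probability $q_k$, where $q_1,\ldots,q_n$ is positive, non-increasing and log-convex. Then $M$ is $(\ep,\delta)$-DP with respect to $d_l$ if and only if
\[
q_1-e^{\ep}q_{l+1}\leqslant\delta.
\]
\end{theorem}
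\begin{proof}
Let $\rho$ be $\sigma$ with the entries in positions $i<j\leqslant i+l$ exchanged. The difference $\Prob[CM(\sigma,\tau)\in S]-e^{\ep}\Prob[CM(\rho,\tau)\in S]$ is a sum over the members of $S$. The candidate $C_{\sigma_i}$ contributes $q_i-e^{\ep}q_j$, the candidate $C_{\sigma_j}$ contributes $q_j-e^{\ep}q_i\leqslant0$, and any other $C_{\sigma_k}$ contributes $(1-e^{\ep})q_k\leqslant0$. So $M$ is $(\ep,\delta)$-DP exactly when $q_i-e^{\ep}q_j\leqslant\delta$ for all such pairs $(i,j)$.

The pair $(1,l+1)$ gives necessity. For sufficiency, the ratios $q_{k+1}/q_k$ are non-decreasing and at most $1$, so $q_j/q_i\geqslant q_{j-i+1}/q_1\geqslant q_{l+1}/q_1$. Hence
\[
q_i-e^{\ep}q_j\leqslant\frac{q_i}{q_1}\left(q_1-e^{\ep}q_{l+1}\right)\leqslant\frac{q_i}{q_1}\,\delta\leqslant\delta,
\]
as required. \qed
\end{proof}

\section{Hiding preferences}\label{sect:hiding}

\subsection{Log-convexity for the optimal algorithm}

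\begin{lemma}\label{lem:lc}
For $n\geqslant5$ the sequence $r_1,\ldots,r_n$ is log-convex.
\end{lemma}
\begin{proof}
Put $x_k=r_k/r_n$ and fix $2\leqslant k\leqslant n-1$. We have to show that
\begin{equation}\label{eq:goal}
x_{k-1}x_{k+1}-x_k^2=(\Delta_{k-1}-\Delta_k)\,x_k-\Delta_{k-1}\Delta_k
\end{equation}
is non-negative. This is clear if $\Delta_k=0$, so assume that $k\leqslant n-m$. Then $\Delta_{k-1}$ and $\Delta_k$ are positive, and $x_k=1+\sum_{j=k}^{n-m}\Delta_j$.

For $2\leqslant j\leqslant n-1$ set
\[
T_j=\frac{j(n-j)}{j-1}\,\Delta_j,\qquad A_j=m-1+\frac{n-1}{j-1}.
\]
By Fact~\ref{fact:diff}, for $2\leqslant j\leqslant n-m$ we have
\begin{equation}\label{eq:tel}
T_{j+1}=(n-m-j)\Delta_j,\qquad\text{hence}\qquad T_j-T_{j+1}=A_j\Delta_j.
\end{equation}
Sum the second identity over $k\leqslant j\leqslant n-m$. Since $T_{n-m+1}=0$ and $A_j\leqslant A_k$, we obtain
\begin{equation}\label{eq:tail}
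x_k\geqslant1+T_k/A_k.
\end{equation}

Let $c=1$ if $k\geqslant3$, and $c=2$ if $k=2$. From \eqref{eq:tel} and $T_2=(n-m)\Delta_1$ we read off
\[
T_k/\Delta_k=n-m-k+A_k,\qquad T_k/\Delta_{k-1}=n-m-k+c.
\]
Thus \eqref{eq:goal} multiplied by $T_k/(\Delta_{k-1}\Delta_k)>0$ equals $(A_k-c)x_k-T_k$. As $A_k>m\geqslant c$, the bound \eqref{eq:tail} shows that this is at least $A_k-c-cT_k/A_k$. So it is enough to check that
\begin{equation}\label{eq:check}
c\,T_k\leqslant A_k(A_k-c).
\end{equation}
Write $D=n-m$. By Fact~\ref{fact:m}, $m\geqslant2$ and $D\leqslant2m+1$.

For $k\geqslant3$ let $y=\frac{n-1}{k-1}$. Then $\Delta_{k-1}\leqslant y$ and $y+(k-1)\geqslant2\sqrt{n-1}\geqslant4$, so
\[
T_k\leqslant(D-k+1)\,y\leqslant(y+2m-3)\,y\leqslant(y+m-1)(y+m-2)=A_k(A_k-1).
\]
For $k=2$, provided that $D\leqslant4m-4$, we have similarly
\[
2T_2=D(2D-2)\leqslant D(D+4m-6)\leqslant(D+2m-2)(D+2m-4)=A_2(A_2-2).
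\]
The proviso follows from $D\leqslant2m+1$ unless $m=2$ and $n=7$. In that case Fact~\ref{fact:diff} gives $(x_1,\ldots,x_7)=(8.7,\,4.7,\,2.7,\,1.7,\,1.2,\,1,\,1)$, and \eqref{eq:goal} is positive because $8.7\cdot2.7>4.7^2$. \qed
\end{proof}

\subsection{Differential privacy of a $p$-mix}

\begin{definition}[\cite{GKS}]
The blind choice $\tilde M$ selects the first candidate to arrive. The $p$-mix $M$ on $M^*$ and $\tilde M$ runs $M^*$ with probability $p$ and $\tilde M$ with probability $1-p$, independently of $\tau$.
\end{definition}

The $p$-mix selects the candidate of rank $k$ with probability
\[
q_k=p\,r_k+\frac{1-p}{n}.
\]
We can now prove the theorem of Grining, Klonowski and Sulkowska, which they stated for $n\geqslant7$ and constant $l$.

\begin{theorem}\label{thm:main}
Let $n\geqslant5$, $l\in[n-1]$, $p\in(0,1]$, $\ep\geqslant0$ and $\delta\in[0,1]$. The $p$-mix $M$ is $(\ep,\delta)$-DP with respect to $d_l$ if and only if
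\[
\ep\geqslant
\begin{cases}
\ln\dfrac{q_1-\delta}{q_{l+1}}&\quad\text{for }\delta<q_1-q_{l+1},\\[6pt]
0&\quad\text{for }\delta\geqslant q_1-q_{l+1}.
\end{cases}
\]
Moreover, let $l$, $p$ and $\delta$ be fixed and let $n\to\infty$. If $\delta<p(1-a_{l+1})/e$, then the first case applies for large $n$ and
\[
\ln\frac{q_1-\delta}{q_{l+1}}\sim\ln\frac{p-\delta e}{a_{l+1}\,p}.
\]
Otherwise the least admissible $\ep$ tends to $0$.
\end{theorem}
\begin{proof}
The sequence $(q_k)$ is positive and non-increasing by Fact~\ref{fact:diff}. It is also log-convex. Indeed,
\[
q_{k-1}q_{k+1}-q_k^2=p^2\left(r_{k-1}r_{k+1}-r_k^2\right)+\frac{p(1-p)}{n}\left(r_{k-1}+r_{k+1}-2r_k\right),
\]
and $r_{k-1}+r_{k+1}\geqslant2\sqrt{r_{k-1}r_{k+1}}\geqslant2r_k$ by Lemma~\ref{lem:lc}. So by Theorem~\ref{thm:general} the $p$-mix is $(\ep,\delta)$-DP exactly when $e^{\ep}\geqslant(q_1-\delta)/q_{l+1}$, which is the stated condition.

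By Fact~\ref{fact:limit}, $q_k\to p\,a_k/e$ for fixed $k$. Hence $(q_1-\delta)/q_{l+1}$ tends to $(p-\delta e)/(a_{l+1}p)$. This limit exceeds $1$ exactly when $\delta<p(1-a_{l+1})/e$, which gives both asymptotic claims. \qed
\end{proof}

\begin{remark}
The theorem fails for $n=4$. There $m=1$ and $(r_1,\ldots,r_4)=(11,7,4,2)/24$. For $p=l=1$ and $\delta=0$, exchanging the two worst candidates forces $e^{\ep}\geqslant2$, whereas $r_1/r_2=11/7$.
\end{remark}

\section{Conclusions and Future Work}

The tight privacy parameters of the $p$-mix come from a single property of the optimal secretary algorithm, the log-convexity of its rank distribution. The value of the threshold entered the exact bound only through Fact~\ref{fact:m}. Thus for $n\geqslant5$ the first part of Theorem~\ref{thm:main} also holds for every cutoff $m$ with $\max\{2,(n-1)/3\}\leqslant m\leqslant n-1$.

The authors of \cite{GKS} ask about the privacy of other rules, such as the one minimizing the expected rank. Theorem~\ref{thm:general} gives the answer for any rule whose rank distribution is positive, non-increasing and log-convex. It would be interesting to know which rules with several thresholds are of this kind.

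\section*{Appendix}

Here we prove the two facts about the probabilities $r_k$. The differences $r_k-r_{k+1}$ are derived in \cite[Lemma~3]{GKS} from Rogerson's formula by binomial identities. We obtain them directly, by exchanging two candidates. For $k=1$ the expression in \cite{GKS} is too large by $r_n$, which does not affect its limit.

\begin{proof}[of Fact~\ref{fact:diff}]
Name the candidates by their ranks. Candidate $n$ is selected exactly when it comes last and candidate $1$ is among the first $m$. Hence $r_n=\frac1n\cdot\frac{m}{n-1}$.

Fix $k\in[n-1]$. Let $F$ be the event that one of $k$ and $k+1$ is selected, either at time $n$ or before the other one has arrived. On $F$, every decision before time $n$ is made with at most one of the two in view. So exchanging their arrival times maps $F$ to itself, keeps the stopping time, and switches which of the two is selected. Therefore $k$ and $k+1$ are selected equally often on $F$. Outside $F$ candidate $k+1$ is never selected, since it is not a record when it comes after $k$.

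It follows that $r_k-r_{k+1}$ is the probability that $k$ is selected before time $n$ and after the arrival of $k+1$. In this event $k$ is a record, so $1,\ldots,k-1$ come later. Then $k+1$ was a rejected record, so it was among the first $m$. The event thus implies the following conditions, and it is clearly implied by them:
\begin{itemize}
\item $k+1$ is among the first $m$ candidates;
\item $1,\ldots,k$ all come after time $m$, and $k$ is the earliest of them;
\item $k$ does not come at time $n$.
\end{itemize}
For $k\geqslant2$ the third condition follows from the second, and
\begin{equation}\label{eq:diff}
r_k-r_{k+1}=\frac mn\cdot\frac{\binom{n-m}{k}}{\binom{n-1}{k}}\cdot\frac1k.
\end{equation}
For $k=1$ we get $r_1-r_2=\frac mn\cdot\frac{n-m-1}{n-1}$. It remains to divide by $r_n$. \qed
\end{proof}

\begin{proof}[of Fact~\ref{fact:limit}]
Write $r_k=r_n+\sum_{s=k}^{n-1}(r_s-r_{s+1})$ and recall that $m/n\to1/e$. We have $r_n\to0$. By \eqref{eq:diff} and the formula following it, $r_s-r_{s+1}\to\frac1{es}\left(1-\frac1e\right)^s$ for every fixed $s\geqslant1$. For large $n$ and all $s\in[n-1]$, the same formulas give $0\leqslant r_s-r_{s+1}\leqslant\left(\frac{n-m}{n-1}\right)^s\leqslant(2/3)^s$. Dominated convergence yields $r_k\to a_k/e$. \qed
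\end{proof}

\end{document}
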